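# LEARNING OF DATA AUGMENTATION POLICIES FOR GENERALIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization learning trains a network on randomly perturbed copies of the training samples. We ask whether the law of the perturbation can be learned from the same data. Let $\mathcal T$ be any finite family of volume-preserving transformations of a set of $N$ points. They need not commute. A *policy* is any probability distribution on $\mathcal T$. Let $e_n^*$ be the smallest expected $L_1$ error of the perturbed sample when the policy is chosen with knowledge of the true distribution. We show that, for every distribution and every fixed $\gamma>0$, a policy learned from $n$ samples has error

$$O\Big(\Big(1+\frac{\log N}{\log n}\Big)e_n^*+L^{2/3}n^{-1/3+\gamma}\Big),\qquad L=\log(nN|\mathcal T|).$$

This bounds the generalization error of a network of any size. Neither the factor in front of $e_n^*$ nor the exponent $1/3$ can be improved. For a group of transformations, $N$ in that factor can be replaced by the order of the largest stabilizer.

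## 1 Introduction

Suppose that samples $Z_1,\dots,Z_n$ are drawn independently from an unknown distribution $P$. A network with parameter $\alpha$ has loss $Q(z,\alpha)\in[0,1]$, and we wish to make the *expected risk*

$$I(\alpha)=\sum_z Q(z,\alpha)P(z) \tag{1}$$

small. A large network that minimizes the empirical risk may fail to do so. Akaho [1] proposed to train it instead on *quasi-samples*, obtained by adding noise to the samples. He bounded the generalization error through the distance between $P$ and the distribution of the quasi-samples. This removes the selection of a model, but leaves the selection of the noise.

Today quasi-samples are made by rotations, shears, permutations and long compositions of such operations, and the method is called data augmentation. The object to be selected is then a whole probability distribution on an exponentially large family $\mathcal T$. Earlier results do not cover this problem, for the following reasons.

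1. Devroye and Lugosi [7] tune a bandwidth to within three times the best $L_1$ error, plus $O(\sqrt{\log n/n})$, for every density. For mixtures over $\mathcal T$, their method [9] gives a remainder of order $\sqrt{|\mathcal T|/n}$, which is useless when $|\mathcal T|>n$. They also show that an unrestricted location-dependent bandwidth cannot be tuned [8].

2. The rule of Goldenshluger and Lepski [10] treats general linear estimates. It requires that they commute, and that a uniform bound on their fluctuations be supplied.

3. Juditsky and Nemirovski [11] compete with an unknown linear filter in Gaussian noise, up to a logarithmic factor. Their filters are convolutions, which the Fourier transform diagonalizes simultaneously.

4. The statistical analyses of augmentation by general groups in [4][12] take the symmetry as known. Policy searches such as [6] are justified by experiments.

In this paper we compete with *all* policies, with no assumption on $P$ and no algebraic assumption on $\mathcal T$. The dependence on $|\mathcal T|$ is logarithmic. We also determine the price of this generality: a factor proportional to the dimension of the data, and a remainder with exponent $1/3$ instead of $1/2$. To our knowledge, neither the upper nor the lower bounds were known.

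Section 2 formulates the problem. Section 3 gives the results and the algorithm; the main results are theorems 1 and 3. The proofs are in the appendices.

## 2 Density approximation by random transformations

### 2.1 Transformations and policies

Let $\mathcal Z$ be a set of $N\ge2$ points, and regard distributions on it as column vectors. A *transformation* is a doubly stochastic matrix $T$, where $T(y,x)$ is the probability of turning $x$ into $y$. Permutations are examples, and products of transformations are transformations. We write $T(S,x)=\sum_{y\in S}T(y,x)$.

Fix a finite family $\mathcal T$ of transformations. A policy $\nu$ defines the matrix $K_\nu=\sum_T\nu(T)T$. Let $\mathcal K$ be the set of these matrices. If $P_n$ is the empirical distribution, the quasi-samples generated by $K\in\mathcal K$ have distribution $KP_n$. Define

$$e_n(P,K)=\mathrm E\|KP_n-P\|_1,\qquad e_n^*(P)=\min_{K\in\mathcal K}e_n(P,K). \tag{2}$$

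Let $\hat I(\alpha)$ be (1) with $KP_n$ in place of $P$. Then $|\hat I(\alpha)-I(\alpha)|\le\frac12\|KP_n-P\|_1$, with equality for the worst loss. Hence a minimizer $\hat\alpha$ of $\hat I$ satisfies

$$\mathrm E\,I(\hat\alpha)-\inf_\alpha I(\alpha)\le e_n(P,K) \tag{3}$$

for every class of networks.

### 2.2 Relation to the Parzen method

When $\mathcal T$ consists of the translations of a periodic grid, $KP_n$ is a Parzen estimate with an arbitrary nonnegative kernel.

Continuous data are covered as follows. Divide $[0,1]^p$ into $N$ equal cubes, and let $\Pi$ redraw a point uniformly in its cube. If a map or Markov kernel $S$ preserves Lebesgue measure, then $\Pi S\Pi$ is a transformation of the set of cubes. Let $f$ be a density with cube probabilities $P$, and read $KP_n$ as a piecewise constant density. Since $\Pi$ is a contraction in $L_1$,

$$\max\{e_n(P,K),\tfrac12\|f-\Pi f\|_1\}\le \mathrm E\|KP_n-f\|_1\le e_n(P,K)+\|f-\Pi f\|_1 .$$

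Thus theorem 1 below also holds for the $L_1$ error with respect to an arbitrary density $f$. For cubes of side $n^{-c}$ we have $\log N/\log n=cp$.

## 3 Learning algorithm for the policy

### 3.1 Bounds on the generalization error

Fix $0<\gamma<1/3$. Throughout, $n\ge2$, and $C_\gamma$ denotes constants depending only on $\gamma$. Put

$$L=\log(nN|\mathcal T|),\qquad \xi=L^{2/3}n^{-1/3+\gamma},\qquad R=n^{\gamma/2}.$$

**Theorem 1** *For every family $\mathcal T$ there is a rule that selects $\hat K\in\mathcal K$ from $n$ samples such that, for every distribution $P$,*

$$\mathrm E\,e_n(P,\hat K)\le C_\gamma\Big\{\Big(1+\frac{\log N}{\log n}\Big)e_n^*(P)+\xi\Big\}. \tag{4}$$

The left side is the error of $\hat K$ applied to a new sample. No additional data are needed in practice. One half of the sample can select the policy and the other half can be augmented, which by lemma 1(b) changes only the constant. By (3), the right side then bounds the generalization error of every network class.

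The dimension enters the factor in (4) for one reason only. Define

$$\beta(K)=\sum_{x,y}K(y,x)\,\big(P(x)-RP(y)\big)_+ . \tag{5}$$

This is at most the probability that a quasi-sample is more than $R$ times less likely than the sample it came from.

**Theorem 2** *The rule of theorem 1 also has the following properties.*

*(a) For every $P$ and every $K\in\mathcal K$,*

$$\mathrm E\,e_n(P,\hat K)\le C_\gamma\{e_n(P,K)+\beta(K)+\xi\}. \tag{6}$$

*(b) Suppose that $\mathcal T$ is contained in a permutation group whose point stabilizers have order at most $s$. Then (4) holds with the factor $1+\log s/\log n$.*

In particular, the factor is a constant for every free action of every finite group.

### 3.2 A method to select the policy

It is not enough to search among sparse policies. A mixture of $M$ permutations spreads the sample over at most $nM$ points, whereas $P$ may occupy exponentially many. We therefore use a sparse mixture only to locate the unknown policy in operator norm, and then maximize entropy near it.

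Let $\|A\|$ denote the operator norm of a matrix on $\ell_2(\mathcal Z)$. For a distribution $g$, define the truncated product

$$A[g](y)=\sum_xA(y,x)\min\{g(x),Rg(y)\}. \tag{7}$$

It is linear in $A$. Set

$$M=\lceil(Ln)^{1/3}\rceil,\quad \rho=9\sqrt{L/M},\quad k=\lceil12/\gamma\rceil,\quad J=\lceil2/\gamma\rceil,\quad m=\lfloor n/(2J)\rfloor .$$

Let $\mathcal H(g)$ be the finite list of all matrices that can be produced by the following steps.

i) Choose an average $\Gamma$ of $M$ members of $\mathcal T$, with repetition allowed, and a number $r\in\{0,1/n,2/n,\dots,2\}$. Let $\mathcal C$ be the convex set of policies $\nu$ with
$$\|K_\nu-\Gamma\|\le\rho,\qquad \|(K_\nu-\Gamma)[g]\|_1\le r .$$

ii) Let $H$ be the matrix of the policy of maximum entropy in $\mathcal C$. If $\mathcal C$ is empty, discard the run.

iii) Either output $H$, or make a *cut* and return to ii). A cut chooses a point $x$ and a nonempty set of the form $S=\{y:H(y,x)>b\}$, and adds to $\mathcal C$ the constraint $K_\nu(S,x)\le\frac12H(S,x)$. At most $12M$ cuts are allowed.

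The learning algorithm is the following.

> **1:** Split the sample into $2J$ blocks of size $m$. Let $g_0$ be uniform.
>
> **2:** For $j=1,\dots,J$, do I) and II).
>
> I) With the empirical distribution $P_m$ of a new block, form the candidates $H^{k+1}P_m$, for $H\in\mathcal H(g_{j-1})$.
>
> II) With another new block, choose a candidate $g_j$ by the minimum distance method.
>
> **3:** Output a minimizer $\hat K$ of $e_n(g_J,K)$ over $K\in\mathcal K$.

**Remark.** The list need not contain a good policy. We shall show that it contains a matrix whose power $H^{k+1}$ acts on the sample almost as well as the best policy does. Step 3 converts the resulting estimate of $P$ into a policy.

Approximating an average of operators by a few random terms is the idea of Maurey's empirical method and of Alon and Roichman [2]. The entropy argument that bounds the number of cuts is borrowed from totally corrective boosting [14].

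### 3.3 Lower bounds

The next theorem applies to every estimator $\hat P$ based on $2n$ samples. In particular it applies to $\hat KP_n$, where $\hat K$ is learned from $n$ other samples.

**Theorem 3** *In each case below there are a family $\mathcal T$ and a finite set $\mathcal P$ of distributions such that the stated bounds hold for every $\hat P$.*

*(a) Let $p$ be an integer with $2\le p\le n^{1/3}$. Then $\mathcal T$ is a permutation group, $n^p\le N\le(64n)^p$, $|\mathcal T|\le pN^2$, and*

$$\max_{P\in\mathcal P}e_n^*(P)\le\frac3p,\qquad \max_{P\in\mathcal P}\mathrm E\|\hat P-P\|_1\ge\frac12 .$$

*(b) Let $\ell$ be an integer with $4\le \ell\le n^{1/5}$. Then $\mathcal T$ consists of transformations, $N$ and $|\mathcal T|$ are at most $36\sqrt n$, and*

$$\max_{P\in\mathcal P}e_n^*(P)\le\frac{11}{\ell^2},\qquad \max_{P\in\mathcal P}\mathrm E\|\hat P-P\|_1\ge\frac1{9\,\ell^{1/2}n^{1/4}} .$$

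*(c) Let $\ell=\lceil\log_2(32n)\rceil$. Then $\mathcal T$ consists of maps that are at most two-to-one, $L=O(\log n)$, and*

$$\max_{P\in\mathcal P}e_n^*(P)\le\sqrt{\frac{\ell+1}n},\qquad \max_{P\in\mathcal P}\mathrm E\|\hat P-P\|_1\ge\frac1{2(\ell+1)} .$$

In (a), any inequality of the form (4) with remainder below $1/4$ needs a factor of at least $p/12$. The factors in theorems 1 and 2(b) are $O(p)$ here, and $\xi\to0$ for $\gamma<1/9$. So both factors have the optimal order.

In (b), take $\ell=\lceil An^{1/6}\rceil$ with $A\ge1$ and $n$ large. The best policy has error at most $11A^{-2}n^{-1/3}$, while every estimator has worst-case error at least $\frac1{13}A^{-1/2}n^{-1/3}$. Since $A$ is arbitrary, a remainder of order $n^{-1/3}$ is necessary whatever constant multiplies $e_n^*$.

Part (c) shows that preservation of volume cannot be relaxed to preservation within a factor of two.

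## 4 Concluding remarks

The whole law of a data augmentation can be learned, even when it has exponentially many parameters and its transformations do not commute. For $p$-dimensional data at polynomial resolution, the worst-case price is a factor of order $p$ and a remainder with exponent $1/3$.

The results are statistical. The list $\mathcal H(g)$ may have $\exp(O(ML))$ members, and $C_\gamma$ is large. We have not determined the best power of $L$, nor whether $n^\gamma$ can be removed.

As in [1], the criterion is a distance between distributions, so it protects all networks at once. For one particular small network, a policy may generalize better than (3) indicates. Quasi-samples with negative weights, which [1] also permits, are not treated here.

## Appendix A Auxiliary inequalities

We use three published results.

**(R1)** [13, theorem 4.1.1] If $A_1,\dots,A_M$ are $N\times N$ matrices with $\|A_i\|\le1$ and $\sigma_i$ are independent uniform signs, then $\mathrm E\|\sum_i\sigma_iA_i\|\le\sqrt{2M\log(2N)}$.

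**(R2)** [5] If $\nu_0$ maximizes the entropy $\mathrm{Ent}$ on a compact convex set of distributions on a finite set, then $\mathrm{Ent}(\nu_0)-\mathrm{Ent}(\nu_1)\ge \mathrm{KL}(\nu_1\|\nu_0)$ for every $\nu_1$ in that set.

**(R3)** [15], [9, chapter 6] Given $q$ distributions $h_1,\dots,h_q$ and $m$ independent samples from $P$, the minimum distance method selects $\hat h$ with

$$\mathrm E\|\hat h-P\|_1\le3\min_i\|h_i-P\|_1+4\sqrt{\log(2q)/m}.$$

In this appendix, $K$ is any doubly stochastic matrix. Such a matrix is a contraction in $\ell_1$ and in $\ell_2$.

**Lemma 1** *Let $1\le m\le n$.*

*(a) $\|KP-P\|_1\le e_m(P,K)$.*

*(b) $e_m(P,K)\le3(n/m)\,e_n(P,K)$.*

*(c) If $P'_m$ is the empirical distribution of $m$ samples from $P'$, then $\mathrm E\|KP'_m-P\|_1\le e_m(P,K)+\|P'-P\|_1$. Consequently $|e_m(P',K)-e_m(P,K)|\le2\|P'-P\|_1$.*

*(d) If $X\sim P$ and $Y\sim K(\cdot,X)$, then $\Pr\{K(Y,X)>2n^2P(X)\}\le e_m(P,K)+1/n$.*

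**Proof of lemma 1** Part (a) is Jensen's inequality.

Adding independent centered terms to a sum cannot decrease its expected norm. Hence

$$m\,\mathrm E\|K(P_m-P)\|_1\le n\,\mathrm E\|K(P_n-P)\|_1\le2n\,e_n(P,K),$$

and (b) follows from (a).

For (c), couple the two samples pointwise so that $\mathrm E\|P'_m-P_m\|_1\le\|P'-P\|_1$.

For (d), let $S=\{y:KP_m(y)>2P(y)\}$. Then $KP_m(S)\le2\sum_{y\in S}(KP_m-P)(y)\le\|KP_m-P\|_1$. Every $y$ with $K(y,Z_i)>2mP(y)$ for some $i\le m$ belongs to $S$. Taking expectations gives $\Pr\{K(Y,X)>2mP(Y)\}\le e_m(P,K)$. Moreover,

$$\Pr\{P(Y)>nP(X)\}\le\sum_{x,y}K(y,x)P(y)/n=1/n .$$

Outside these two events, $K(Y,X)\le2n^2P(X)$. Q.E.D.

The next lemma says that a policy which nearly preserves $P$ rarely moves between points of very different probability. Part (a) is a form of the entropy argument for random walks; compare [3].

**Lemma 2** *Let $\epsilon=\|KP-P\|_1$.*

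*(a) $\sum_{x,y}K(y,x)\big(\sqrt{P(x)}-\sqrt{P(y)}\big)^2\le2L(\epsilon+1/n)$.*

*(b) If $R>e$, $0<a\le b$ and $X\sim P$, then*

$$\beta(K)\le\Pr\{P(X)\notin[a,b]\}+\epsilon\,\frac{\log(Rb/a)}{\log R-1}.$$

**Proof of lemma 2** Let $\psi_t(u,v)=|u-t|$ if $t$ lies strictly between $u$ and $v$, and let it be zero otherwise. Put $S=\{y:P(y)>t\}$. Since the rows and columns of $K$ sum to one,

$$\sum_{y\in S}(P-KP)(y)=\sum_{x,y}K(y,x)\big\{(P(x)-t)_+-(P(x)-t)1_S(y)\big\}.$$

The expression in braces is at least $\psi_t(P(x),P(y))$. Therefore, for every $t>0$,

$$\sum_{x,y}K(y,x)\,\psi_t(P(x),P(y))\le\epsilon. \tag{8}$$

For (a), put $a=1/(nN)$. For $u,v\in[0,1]$ let $u'=\max(u,a)$ and $v'=\max(v,a)$. Then

$$\int_a^1\psi_t(u,v)\frac{dt}t\ge\int_0^\infty\psi_t(u',v')\frac{dt}t=u'\log\frac{u'}{v'}-u'+v'\ge(\sqrt{u'}-\sqrt{v'})^2 .$$

Also $(\sqrt u-\sqrt v)^2\le2(\sqrt{u'}-\sqrt{v'})^2+2a$. Integrating (8) bounds the sum in (a) by $2\epsilon\log(nN)+2aN$, which is enough.

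For (b), a pair $(x,y)$ contributes to (5) only if $P(y)<P(x)/R$, and it contributes at most $K(y,x)P(x)$. If in addition $u=P(x)\in[a,b]$, then

$$\int_{a/R}^b\psi_t(u,P(y))\frac{dt}t\ge\int_{u/R}^u(u-t)\frac{dt}t\ge u(\log R-1).$$

Integrating (8) over $[a/R,b]$ against $dt/t$ gives the claim. Q.E.D.

We next connect the operator norm with the $\ell_1$ norm. Define

$$w(y,x)=\min\{1,RP(y)/P(x)\}$$

when $P(x)>0$, and $w(y,x)=0$ otherwise. Split a matrix as $A=A^\flat+A^\sharp$, where $A^\flat(y,x)=A(y,x)w(y,x)$. Then

$$A^\flat P=A[P],\qquad \beta(K)=\|K^\sharp P\|_1=1-\sum_yK[P](y). \tag{9}$$

For a vector $h$ vanishing outside the support of $P$, put $\|h\|_P^2=\sum_{P(x)>0}h(x)^2/P(x)$. By the Cauchy–Schwarz inequality, $\|h\|_1\le\|h\|_P$.

**Lemma 3** *Let $A$ be any real matrix.*

*(a) For distributions $g$ and $g'$, we have $\|A[g]-A[g']\|_1\le2\|A\|\sqrt{R\|g-g'\|_1}$.*

*(b) If $h$ vanishes outside the support of $P$, so does $A^\flat h$, and $\|A^\flat h\|_P\le\sqrt R\,\|A\|\,\|h\|_P$.*

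**Proof of lemma 3** Let $a_t$ and $b_t$ be the indicator vectors of $\{g>t\}$ and $\{Rg>t\}$, and define $a'_t,b'_t$ from $g'$ in the same way. With a dot denoting the pointwise product, $A[g]=\int_0^\infty b_t\cdot Aa_t\,dt$. Hence

$$A[g]-A[g']=\int_0^\infty\big\{(b_t-b_t')\cdot Aa_t+b'_t\cdot A(a_t-a'_t)\big\}\,dt .$$

The integrals of $\|a_t\|_2^2$ and $\|b'_t\|_2^2$ are $1$ and $R$. Those of $\|a_t-a'_t\|_2^2$ and $\|b_t-b'_t\|_2^2$ are $\|g-g'\|_1$ and $R\|g-g'\|_1$. The Cauchy–Schwarz inequality gives (a).

For (b), take $g=P$, and let $u=h/P$ on the support of $P$ and $u=0$ elsewhere. Then $A^\flat h=\int b_t\cdot A(u\cdot a_t)\,dt$. Since $\int b_t(y)\,dt=RP(y)$,

$$(A^\flat h)(y)^2\le RP(y)\int \big(A(u\cdot a_t)\big)(y)^2\,dt .$$

Thus $\|A^\flat h\|_P^2\le R\|A\|^2\int\|u\cdot a_t\|_2^2\,dt=R\|A\|^2\|h\|_P^2$. Q.E.D.

## Appendix B Proof of theorems 1 and 2

We say that $H$ is *$\eta$-spread relative to $K$* if

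$$H(S,x)\le2K(S,x)+\eta \tag{10}$$

for every $x$ and every set of the form $S=\{y:H(y,x)>b\}$.

**Lemma 4** *We have $\log|\mathcal H(g)|\le40ML$. Let $P$ be a distribution, let $K\in\mathcal K$, and put $\epsilon=\|KP-P\|_1$ and $\delta=\|g-P\|_1$. Then some $H\in\mathcal H(g)$ is $(L/M)$-spread relative to $K$ and satisfies*

$$\|H-K\|\le2\rho,\qquad \|(H-K)[P]\|_1\le\frac2n+2\rho\sqrt R\,\Big(\sqrt{\epsilon+1/n}+4\sqrt\delta\Big). \tag{11}$$

**Proof of lemma 4** Each cut can be chosen in at most $N^2$ ways. Hence $|\mathcal H(g)|\le|\mathcal T|^M(2n+1)(N^2+1)^{12M}$, which gives the first claim.

*Choice of $\Gamma$.* Let $K=K_{\nu^*}$, and let $\Gamma$ be the average of $M$ independent draws from $\nu^*$. Symmetrization and (R1) give

$$\mathrm E\|\Gamma-K\|\le\sqrt{8L/M}\le\rho/3 .$$

Since the rows of a transformation $T$ sum to one,

$$T[P](y)-P(y)=\sum_xT(y,x)\big(\min\{P(x),RP(y)\}-P(y)\big).$$

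Also $(\min\{u,Rv\}-v)^2\le4Rv(\sqrt u-\sqrt v)^2$ for $u,v\ge0$. By Jensen's inequality,

$$\operatorname{Var}\big(\Gamma[P](y)\big)\le\frac{4RP(y)}M\sum_xK(y,x)\big(\sqrt{P(x)}-\sqrt{P(y)}\big)^2 .$$

Sum the square roots over $y$, and apply the Cauchy–Schwarz inequality and lemma 2(a). This gives

$$\mathrm E\|(\Gamma-K)[P]\|_1\le\sqrt{8RL(\epsilon+1/n)/M}\le\frac\rho3\sqrt{R(\epsilon+1/n)}.$$

By Markov's inequality we can fix a $\Gamma$ with both

$$\|\Gamma-K\|\le\rho,\qquad\|(\Gamma-K)[P]\|_1\le\rho\sqrt{R(\epsilon+1/n)}.$$

*Choice of $r$.* Round $\|(\Gamma-K)[g]\|_1$, which is at most $2$, up to a multiple $r$ of $1/n$. Then $\nu^*\in\mathcal C$. Lemma 3(a) gives

$$r\le1/n+\rho\sqrt{R(\epsilon+1/n)}+2\rho\sqrt{R\delta}.$$

The matrix $H$ of any policy in $\mathcal C$ has $\|H-K\|\le2\rho$ and $\|(H-K)[g]\|_1\le2r$. A second use of lemma 3(a) shows that it satisfies (11).

*Choice of the cuts.* Let $\nu_0$ be the current policy of maximum entropy, with matrix $H$. If (10) fails with $\eta=L/M$ for some $(x,S)$, make that cut. The policy $\nu^*$ survives it, because $K(S,x)<H(S,x)/2$.

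Let $\nu_1$ be the next maximizer, and put $\phi(T)=T(S,x)\in[0,1]$. The means of $\phi$ satisfy $\nu_0\phi>L/M$ and $\nu_1\phi\le\nu_0\phi/2$. By (R2) and the triangle inequality in $\ell_2$,

$$\mathrm{Ent}(\nu_0)-\mathrm{Ent}(\nu_1)\ge\sum_T\big(\sqrt{\nu_0(T)}-\sqrt{\nu_1(T)}\big)^2\ge\big(\sqrt{\nu_0\phi}-\sqrt{\nu_1\phi}\big)^2\ge\frac L{12M}.$$

The entropy lies in $[0,L]$. Hence (10) holds after at most $12M$ cuts. Q.E.D.

The following lemma takes the place of commutativity.

**Lemma 5** *Let $H$ and $K$ be doubly stochastic, $\Delta=H-K$, and $1\le m\le n$. Suppose that $H$ is $\eta$-spread relative to $K$, and that*

$$\max\{1/n,\ e_m(P,K),\ \beta(K),\ \|\Delta[P]\|_1\}\le\eta .$$

*Then, with a constant $c_k$ depending only on $k$,*

$$\mathrm E\|H^{k+1}P_m-P\|_1\le c_k\eta+3n^2\big(\sqrt R\,\|\Delta\|\big)^k. \tag{12}$$

**Proof of lemma 5** By (9), $\beta(H)\le\beta(K)+\|\Delta[P]\|_1\le2\eta$. From

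$$H=K+\Delta^\flat+H^\sharp-K^\sharp \tag{13}$$

and lemma 1(a) we obtain $\|HP-P\|_1\le5\eta$. Hence $\|H^jP-P\|_1\le5j\eta$.

*A recursion.* Put $h_j=H^jP_m$. By (13),

$$h_{j+1}-P=\Delta^\flat(h_j-P)+u_j,\qquad u_j=(Kh_j-P)+(H^\sharp-K^\sharp)h_j+\Delta[P].$$

If each sample point is moved independently by $j$ steps of $H$, the result is an independent sample from $H^jP$. Its empirical distribution has conditional mean $h_j$. Jensen's inequality and lemma 1(c) therefore give

$$\mathrm E\|Kh_j-P\|_1\le(1+5j)\eta .$$

The matrices $H^\sharp$ and $K^\sharp$ are nonnegative with column sums at most one, so

$$\mathrm E\|(H^\sharp-K^\sharp)h_j\|_1\le\|(H^\sharp+K^\sharp)H^jP\|_1\le(3+10j)\eta .$$

Thus $\mathrm E\|u_j\|_1\le(5+15j)\eta$. The norm of $\Delta^\flat$ on $\ell_1$ is at most $2$. Iterating the recursion gives

$$\mathrm E\|h_{k+1}-P\|_1\le \mathrm E\|(\Delta^\flat)^k(h_1-P)\|_1+\eta\sum_{j=1}^k2^{k-j}(5+15j). \tag{14}$$

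*The first step.* For $P(x)>0$, let $S_x=\{y:H(y,x)>2n^3P(x)\}$. This set has at most $1/(2n^3P(x))$ points. Those of its points with $K(y,x)\le2n^2P(x)$ therefore contribute at most $1/n$ to $K(S_x,x)$. Lemma 1(d) and then (10) give

$$\sum_xP(x)K(S_x,x)\le3\eta,\qquad \sum_xP(x)H(S_x,x)\le7\eta .$$

Let $G$ be $H^\flat$ with the entries $(y,x)$, $y\in S_x$, set to zero. Then $0\le G\le H$ entrywise, and

$$\mathrm E\|h_1-GP_m\|_1\le\beta(H)+7\eta\le9\eta .$$

Moreover $G(y,x)\le2n^3P(x)w(y,x)\le2n^4P(y)$, because $R\le n$. Hence $\|GP_m\|_P^2\le2n^4$, and $\|GP_m-P\|_P\le3n^2$.

Write $h_1-P=(h_1-GP_m)+(GP_m-P)$. Apply the $\ell_1$ bound on $\Delta^\flat$ to the first part and lemma 3(b) to the second. We obtain

$$\mathrm E\|(\Delta^\flat)^k(h_1-P)\|_1\le9\cdot2^k\eta+3n^2(\sqrt R\,\|\Delta\|)^k .$$

Together with (14), this proves (12). Q.E.D.

**Proof of theorem 2(a)** All errors are at most $2$. We may therefore assume, here and in the next two proofs, that $\xi\le1$ and that $n$ exceeds a constant depending on $\gamma$. In particular we assume $n\ge2J$ and $R\ge e^2$. The choice of parameters gives

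$$1/n\le\xi,\qquad L/M\le\xi/R^2,\qquad 2\rho\sqrt R\le18\sqrt{\xi/R},\qquad \sqrt{ML/m}\le C_\gamma\xi .$$

Fix $K\in\mathcal K$. Put $B=e_n(P,K)+\beta(K)+\xi$ and $\delta_j=\|g_j-P\|_1$.

Condition on $g_{j-1}$, and take $H\in\mathcal H(g_{j-1})$ from lemma 4. It does not depend on the two blocks used in round $j$. By (11), lemma 1(a,b) and the inequality $2\sqrt{uv}\le u+v$, the hypotheses of lemma 5 hold with

$$\eta=C_\gamma(B+\delta_{j-1}/R).$$

Since $\sqrt R\,\|H-K\|\le18n^{-\gamma/4}$ and $k\ge12/\gamma$, the last term of (12) is at most $C_\gamma/n$. By (R3) and the bound on $|\mathcal H(g_{j-1})|$,

$$\mathrm E\,\delta_j\le C_\gamma\big(B+\mathrm E\,\delta_{j-1}/R\big).$$

We have $\delta_0\le2$ and $R^J\ge n$, and $J$ depends only on $\gamma$. Hence $\mathrm E\,\delta_J\le C_\gamma B$. Finally, lemma 1(c) and the definition of $\hat K$ give

$$e_n(P,\hat K)\le e_n(g_J,\hat K)+2\delta_J\le e_n(g_J,K)+2\delta_J\le e_n(P,K)+4\delta_J .$$

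This proves (6). Q.E.D.

**Proof of theorem 1** Let $K$ attain $e_n^*(P)$. Apply lemma 2(b) with $a=1/(nN)$ and $b=1$. Since $\Pr\{P(X)<a\}\le1/n$ and $\log R-1\ge(\gamma/4)\log n$,

$$\beta(K)\le\frac1n+\frac4\gamma\Big(2+\frac{\log N}{\log n}\Big)e_n^*(P).$$

Substitute this in (6). Q.E.D.

**Proof of theorem 2(b)** Let $K=K_\nu$ attain $e_n^*(P)$, and put $\zeta=e_n^*(P)+1/n$. We may assume $\zeta\le1/4$. Draw $X\sim P$ and $T\sim\nu$ independently, and put $Y=T(X)$. The variables $U=P(X)$ and $V=\nu(T)$ are independent.

Since $V\le K(Y,X)$, lemma 1(d) gives

$$\Pr\{V>2n^2U\}\le\zeta. \tag{15}$$

For each $x$ we have $\sum_{T\in\mathcal T}P(T(x))\le s$, so $\Pr\{P(Y)>nsV\}\le1/n$. The law of $Y$ is $KP$, which is within $e_n^*(P)$ of $P$. Consequently, for every $t>0$,

$$\Pr\{U>nst\}\le\Pr\{V>t\}+\zeta. \tag{16}$$

Let $t$ be a median of $V$. Independence and (15) give $\Pr\{U<t/(2n^2)\}\le2\zeta$.

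By (16), $\Pr\{U\le nst\}\ge1/4$. Independence and (15) then give $\Pr\{V>2n^3st\}\le4\zeta$. A second use of (16) gives $\Pr\{U>2n^4s^2t\}\le5\zeta$.

Apply lemma 2(b) with $a=t/(2n^2)$ and $b=2n^4s^2t$. Since $b/a=4n^6s^2$,

$$\beta(K)\le7\zeta+C_\gamma\Big(1+\frac{\log s}{\log n}\Big)e_n^*(P).$$

Substitute this in (6). Q.E.D.

## Appendix C Proof of theorem 3

We use Assouad's argument in the following form.

**Lemma 6** *Let $P_\theta=P_0+\sum_i\theta_i\phi_i$, with $\theta_i=\pm1$, be distributions, where the $\phi_i$ have disjoint supports. Suppose that*

$$\sum_z\big(\sqrt{P_\theta(z)}-\sqrt{P_{\theta'}(z)}\big)^2\le\frac1{8n} \tag{17}$$

*whenever $\theta$ and $\theta'$ differ in one sign. Then every estimator based on $2n$ samples satisfies $\max_\theta \mathrm E\|\hat P-P_\theta\|_1\ge\frac12\sum_i\|\phi_i\|_1$.*

**Proof of lemma 6** The squared Hellinger distance is subadditive over products. So the sample laws under $\theta$ and $\theta'$ have total variation distance at most $1/2$. If they differ in sign $i$, the two losses on the support of $\phi_i$ sum to at least $2\|\phi_i\|_1$. The average of the two expected losses there is thus at least $\|\phi_i\|_1/2$. Average over $\theta$ and sum over $i$. Q.E.D.

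We also use the fact that an empirical distribution on $\ell$ points has expected $\ell_1$ error at most $\sqrt{\ell/n}$.

**Proof of (a)** Take a prime $q$ with $32n<q\le64n$, and let $\mathcal Z=\mathbb F_q^p$. Let $\mathcal T$ be the group generated by the cyclic shift of the coordinates and the invertible affine maps of single coordinates. Its order is $p\,q^p(q-1)^p$.

Divide the nonzero elements of $\mathbb F_q$ into pairs. Let $\theta$ choose one element from each pair, and let $\pi_\theta$ be uniform on the chosen elements.

For $1\le j\le p$, *layer $j$* consists of the vectors whose nonzero coordinates are exactly the first $j$. Let $P_\theta^{(j)}$ be the product distribution on layer $j$ in which the first coordinate has law $\pi_\theta$ and coordinates $2,\dots,j$ are uniform and nonzero. Put $P_\theta=\frac1p\sum_jP_\theta^{(j)}$.

Consider the policy

$$x\mapsto(x_p+v,\ u_1x_1,\dots,u_{p-1}x_{p-1}),$$

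where $v\sim\pi_\theta$ and the $u_i$ are uniform and nonzero, all independent. It turns every point of layer $j<p$ into an exact sample from $P_\theta^{(j+1)}$. The only errors come from the empirical layer frequencies, the absence of layer $1$, and the image of layer $p$. Therefore

$$e_n^*(P_\theta)\le\sqrt{p/n}+2/p\le3/p .$$

In lemma 6 we have $\sum_i\|\phi_i\|_1=1$, and the left side of (17) is $4/(q-1)\le1/(8n)$. Q.E.D.

**Proof of (b)** Let $q$ be a power of two with $9\sqrt n\le q\ell<18\sqrt n$. Let $\mathcal Z=\mathbb Z_\ell\times\{1,\dots,q\}\times\{\pm1\}$, and call the first coordinate the layer. For $a\in[-1,1]^q$, define

$$T_a\big((j,i,\sigma),(j',i',\sigma')\big)=\frac{1\pm\sigma a_i}{4q}\quad\text{if } j'=j\pm1,$$

and let the other entries be zero. This matrix is doubly stochastic and affine in $a$. The vector $T_ah$ depends only on the masses that $h$ gives to the layers.

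Let $\mathcal T$ consist of the $2q$ matrices $T_a$ for which $a$ or $-a$ is a row of a fixed Hadamard matrix of order $q$. A vector with $\|a\|_2\le1$ has coefficients of absolute sum at most one in these rows. Hence $T_a\in\mathcal K$ for $a=\theta/\sqrt q$, where $\theta\in\{\pm1\}^q$.

Put $\omega=2\pi/\ell$. Let $\Phi$ be a distribution giving mass $(1+\frac12\cos\omega j)/\ell$ to layer $j$, and let $P_\theta=T_{\theta/\sqrt q}\,\Phi$. Explicitly,

$$P_\theta(j,i,\sigma)=\frac1{4q\ell}\Big(2+\cos\omega\cos\omega j-\frac{\sigma\theta_i}{\sqrt q}\sin\omega\sin\omega j\Big)\ge\frac1{4q\ell}.$$

The layer masses of $P_\theta$ and $\Phi$ differ by at most $(1-\cos\omega)/2\le10/\ell^2$ in $\ell_1$. Since $\ell^5\le n$,

$$e_n^*(P_\theta)\le10/\ell^2+\sqrt{\ell/n}\le11/\ell^2 .$$

Here $\phi_i(j,i,\sigma)=-\sigma\sin\omega\sin\omega j/(4q^{3/2}\ell)$. Using $\sum_j|\sin\omega j|\ge\sum_j\sin^2\omega j=\ell/2$ and $\sin\omega\ge4/\ell$, we find

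$$\sum_i\|\phi_i\|_1\ge\frac{\sin\omega}{4\sqrt q}\ge\frac1{\ell\sqrt q}.$$

The left side of (17) is at most

$$4q\ell\,\|\phi_i\|_2^2=\frac{\sin^2\omega}{4q^2}\le\frac{\pi^2}{q^2\ell^2}\le\frac1{8n}.$$

Lemma 6 gives the lower bound $1/(2\ell\sqrt q)\ge1/(9\ell^{1/2}n^{1/4})$. Q.E.D.

**Proof of (c)** Let $\mathcal Z$ be the set of binary strings of length at most $\ell$. For $u,v\in\{0,1\}^\ell$, define a map $T_{u,v}$ as follows. It sends the empty string to $v$. From any other string it deletes the last bit, and then adds modulo two the prefix of $u$ of the remaining length. Every point has at most two preimages.

Pair the strings of length $\ell$, and define $\pi_\theta$ on them as in (a). Under $P_\theta$, let the length be uniform on $\{0,\dots,\ell\}$. Given length $\ell$, the string has law $\pi_\theta$; given any other length, it is uniform.

Take the policy with $u$ uniform and $v\sim\pi_\theta$. It turns a string of length $j$ into an exact sample from $P_\theta$ conditioned on length $j-1$ modulo $\ell+1$. Hence $e_n^*(P_\theta)\le\sqrt{(\ell+1)/n}$.

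In lemma 6 we have $\sum_i\|\phi_i\|_1=1/(\ell+1)$, and the left side of (17) is at most $4\cdot2^{-\ell}\le1/(8n)$. Q.E.D.
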